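# EULER CAN BEAT HEUN IN EVERY DIMENSION: WASSERSTEIN REVERSAL UNDER SMALL SCORE ERROR AND UNDER TRAINING

Claude

*Autonomous unpublished manuscript*

## Abstract

At equal numbers of score evaluations (NFE), Euler can be closer than Heun to the target of a diffusion model although Heun follows the learned flow more accurately. The existing $W_2$ theorem of this kind is one-dimensional, has a Gaussian target, and uses a designed score error. We remove all three restrictions. Our targets are Gaussian convolutions of arbitrary compactly supported laws in any dimension, with one smoothing variance below one. For every such target, Euler and Heun have exact $W_2$ orders one and two near the true score, and one nonzero linear functional of the score error governs their target ranking. Reversal occurs at arbitrarily small score-matching error, begins at a sharp budget, and can favor Euler by any prescribed factor. We then compute how often training produces it. For the empirical score from $n$ samples, the probability of reversal at budget $M$ is $\Phi(-\kappa\sqrt n/M)+o(1)$, provided the data support has positive volume. For linear scores trained on $d$-dimensional Gaussian data with spectrum in a compact subset of $(0,1)$, the probability of eventual reversal is $\Phi(\kappa_\Sigma\sqrt{d^3/n})+o(1)$. It tends to one when $Cd\le n\ll d^3$, and a budget of order $n/d$ then suffices.

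## 1 Introduction

A probability-flow sampler integrates an ODE built from an estimated score (Song et al., 2021). Its output can be compared with the exact solution of that ODE or with the data distribution. Anonymous (2026) proved that these comparisons can disagree at every large budget. For a scalar Gaussian target and a suitable linear field, Heun is closer to the learned flow and Euler is closer to the target. The result persists in a one-dimensional $C_b^5$ neighborhood of that field. That paper leaves open high-dimensional transport, small $L_2$ score error, and prevalence under training.

In one dimension, increasing maps of a common latent variable are optimally coupled, so the ranking reduces to an $L_2$ calculation. In higher dimensions this coupling gives only upper bounds. A solver can move individual samples without changing their law, and even its order in $W_2$ requires proof.

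Let $R_{\mathrm E}$ and $R_{\mathrm H}$ be the target $W_2$ errors at budget $M$, and let $g$ be the score error, with score-matching norm $\varepsilon$. We prove

$$\boxed{M\big(R_{\mathrm H}^2-R_{\mathrm E}^2\big)=2\Lambda(g)-\frac{\|\ell\|^2}{M}+o\Big(\varepsilon+\frac1M\Big).}\tag{1}$$

Here $\ell$ is the gradient part of Euler's leading defect at the true score, and $\Lambda$ is linear. No relation between $\varepsilon$ and $M$ is required.

The paper makes three contributions.

- **Reversal for general targets in every dimension.** We prove Equation 1 and show that neither solver's leading defect can be invisible in $W_2$ (Theorem 1). This gives reversals arbitrarily close to the true score and a sharp crossover budget (Corollary 2). Proposition 3 treats score errors of any size.
- **A probability law for the empirical score.** In fixed dimension, the minimizer of the empirical denoising loss reverses the ranking at all large budgets with probability tending to $1/2$ (Theorem 4).
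- **Reversal with high probability in high dimension.** For trained linear scores on anisotropic Gaussian data, this probability moves from one to $1/2$ as $n$ passes $d^3$ (Theorem 5).

All proofs are in the appendices.

## 2 Related Work and Scope

**Ranking reversals.** The question, the equal-NFE formulation, and the explanation by signed bias–defect alignment are due to Anonymous (2026). Their general ranking criterion concerns coupled RMS error, which they identify with $W_2$ in one dimension. Salajegheh & Mudur (2026) study pre-asymptotic order collapse. Jiao et al. (2025) construct a first-order sampler whose leading defect is opposite to that of DDIM. Pierret & Galerne (2025) compute exact Gaussian Wasserstein errors.

Table 1: Comparison with the closest result.

| | Anonymous (2026), Thm. 1 and Prop. 2 | This paper |
|---|---|---|
| Dimension | One | Any |
| Target | $\mathcal N(0,\lambda)$, $\lambda<1$ | $\nu*\mathcal N(0,\Sigma)$, $\lambda_{\min}(\Sigma)<1$ |
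| Score error | Near a designed field | Arbitrarily small, or trained |
| Stability norm | $C_b^5$ | Score-matching norm, under a $C^3$ growth bound |
| Budget | Sufficiently large | Sharp crossover |
| Probability under training | Not proved | Limit laws |

**Defect expansions.** Global error expansions are classical (Hairer et al., 1993), as is modifying a field to cancel a solver's defect (Chartier et al., 2007). Hurault et al. (2026) expand weak and Fréchet discretization errors at the exact score. Obzherin & Khrulkov (2026) study backward error at the level of densities. Our concern is the interaction of the defect with a realized score error.

**Trained linear scores.** Hurault et al. (2025) expand Gaussian $W_2$ errors averaged over training. Merger & Goldt (2025) and Wang et al. (2026) analyze finite-sample linear diffusion models with random matrix methods. Theorem 5 instead gives the distribution of the sign of a solver gap. Its mechanism is related to covariance shrinkage (Ledoit & Wolf, 2004). The scale $n\asymp d^3$ also separates Wishart from Gaussian ensembles (Bubeck et al., 2016), although we do not use that result.

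**Transport calculus.** We use the tangent-space theory of Ambrosio et al. (2008). Differentiability of $W_2^2$ at a fixed pair of laws, which underlies Proposition 3, is known (Alfonsi & Jourdain, 2020). Caja-Lopez et al. (2026) study its second variation. We prove directly the increment estimate needed here.

## 3 Setup: Only Gradient Defects Are Visible

### 3.1 Targets and learned fields

We use the variance-preserving process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ on $[0,T]$. Other constant rates amount to rescaling $T$. The target is

$$P^\star=\nu*\mathcal N(0,\Sigma),\qquad \nu\text{ compactly supported in }\mathbb R^d,\qquad 0<\lambda_{\min}(\Sigma)<1.\tag{2}$$

This class contains the Gaussian and mixture targets of Anonymous (2026). It also contains every bounded data distribution after early stopping at a time $\delta>0$, with $\Sigma=(1-e^{-2\delta})I$.

The marginal $p_t$ is the mixture of $\mathcal N(e^{-t}y,\Sigma_t)$ over $y\sim\nu$, where $\Sigma_t=I+e^{-2t}(\Sigma-I)$. In reverse time $u=T-t$, the exact and learned fields are

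$$f^\star(u,x)=x+\nabla\log p_{T-u}(x),\qquad f(u,x)=x+\widehat s_{T-u}(x).$$

The score error is $g=f-f^\star$, and its size is

$$\varepsilon^2=\|g\|_{\mathrm{sm}}^2:=\int_0^T\!\!\int|g(u,x)|^2p_{T-u}(x)\,\mathrm dx\,\mathrm du.$$

For $K\ge1$, let $\mathcal K$ consist of the $C^3$ fields satisfying

$$\|\nabla_xf\|_{\mathrm{op}}\le K,\qquad|\partial^jf(u,x)|\le K(1+|x|)^K\tag{3}$$

for all space–time derivatives of order $0\le|j|\le3$. A tanh network with a linear skip connection and smooth time features satisfies these bounds for some $K$. So does $f^\star$ (Appendix A.1). We fix any $K$ for which $f^\star\in\mathcal K$.

### 3.2 Equal NFE, $W_2$, and the alignment functional

All trajectories start from $Z\sim p_T$. Write $X^f_u$ for the exact trajectory of $f$, $X^f$ for its endpoint, and $P_f$ for the endpoint law. A star denotes $f=f^\star$, so $X^\star_u\sim p_{T-u}$.

At an even budget $M$, Euler takes $M$ uniform steps and Heun takes $M/2$. For $m\in\{\mathrm E,\mathrm H\}$, let $X_m^M$ be the numerical endpoint and $P_m^M$ its law. Set

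$$D_m=W_2(P_m^M,P_f),\qquad R_m=W_2(P_m^M,P^\star).$$

We say that $f$ **reverses at $M$** if $D_{\mathrm H}<D_{\mathrm E}$ and $R_{\mathrm E}<R_{\mathrm H}$.

Along $X_u=X^f_u$, let $J_u$ be the Jacobian of the flow from $u$ to $T$. The leading defects are

$$L_{\mathrm E}(f)=-\frac T2\int_0^TJ_uX_u''\,\mathrm du,\qquad
L_{\mathrm H}(f)=\frac{T^2}3\big[J_uX_u''\big]_0^T-\frac{2T^2}3\int_0^TJ_u\nabla f(u,X_u)X_u''\,\mathrm du.\tag{4}$$

The exact flow is a diffeomorphism. We may therefore regard square-integrable vector functions of $Z$ as functions of $X^\star$, that is, as elements of $L_2(P^\star;\mathbb R^d)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L_2$ norm and inner product. Let $\Pi$ project onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$, and define

$$\ell=\Pi L_{\mathrm E}^\star,\qquad\mathcal Bg=\int_0^TJ_u^\star\,g(u,X_u^\star)\,\mathrm du,\qquad\Lambda(g)=-\langle\mathcal Bg,\ell\rangle.\tag{5}$$

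The vector $\mathcal Bg$ is the linearized endpoint bias. Since $J^\star_u$ is bounded, $|\Lambda(g)|\le C\|g\|_{\mathrm{sm}}$.

## 4 Reversal in Every Dimension

### 4.1 The ranking near the true score

**Theorem 1 ($W_2$ reversal at arbitrarily small score error).** *For every target in Equation 2 and every $T>0$, we have $\ell\ne0$. There are positive constants $c,C,\varepsilon_0,M_0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that (a) and (b) hold for all $f\in\mathcal K$ with $\varepsilon\le\varepsilon_0$ and all even $M\ge M_0$.*

*(a) The numerical orders are exactly one and two:*
$$c\le MD_{\mathrm E}\le C,\qquad c\le M^2D_{\mathrm H}\le C,\qquad D_{\mathrm H}<D_{\mathrm E}.$$
*For each fixed $f$, both rescaled errors converge as $M\to\infty$.*

*(b) The target gap satisfies*
$$\Big|M(R_{\mathrm H}^2-R_{\mathrm E}^2)-2\Lambda(g)+\frac{\|\ell\|^2}M\Big|\le\Big(\varepsilon+\frac1M\Big)\,\omega\Big(\varepsilon+\frac1M\Big).\tag{6}$$

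*(c) For every $\gamma>0$ there is a smooth, compactly supported gradient field $g_0$ with $\Lambda(g_0)>0$ and the following property. For all sufficiently small $\tau>0$, the field $f^\star+\tau g_0$ reverses at every even $M\ge1/\tau$, and $R_{\mathrm E}\le\gamma R_{\mathrm H}$ at the first such budget.*

To leading order, the score errors that cause eventual reversal thus fill the half-space $\{\Lambda>0\}$.

**Corollary 2 (Sharp crossover).** *Fix $\theta,\eta\in(0,1)$. There are $\varepsilon_1,M_1>0$ such that the following holds for $f\in\mathcal K$ with $0<\varepsilon\le\varepsilon_1$ and even $M\ge M_1$. If $\Lambda(g)\ge\theta\varepsilon$, put*
$$M_*=\frac{\|\ell\|^2}{2\Lambda(g)}.$$
*Then $f$ reverses when $M\ge(1+\eta)M_*$, while $R_{\mathrm H}<R_{\mathrm E}$ when $M\le(1-\eta)M_*$. If $\Lambda(g)\le-\theta\varepsilon$, then $R_{\mathrm H}<R_{\mathrm E}$.*

For a score error of any size, let $\mathcal T_f$ be the optimal transport map from $P_f$ to $P^\star$, and put
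$$\alpha(f)=\big\langle X^f-\mathcal T_f(X^f),\,L_{\mathrm E}(f)\big\rangle.$$

**Proposition 3 (Stability in the score-matching norm).** *Let $f_n,f\in\mathcal K$ with $\|f_n-f\|_{\mathrm{sm}}\to0$, and let $M_n\to\infty$ be even. For $f_n$ at budget $M_n$,*
$$M_n(R_{\mathrm H}^2-R_{\mathrm E}^2)\to-2\alpha(f).$$
*If $\alpha(f)<0$, all fields of $\mathcal K$ in some score-matching neighborhood of $f$ reverse at every even budget beyond one common threshold. For $f$ itself, $R_{\mathrm H}-R_{\mathrm E}\sim-\alpha(f)/(M\,W_2(P_f,P^\star))$.*

Anonymous (2026) takes the target $\mathcal N(0,\lambda)$ and $f=ax/T$, with $k_\star:=\sqrt{\lambda/\Sigma_T}<e^a<1$. There $\alpha(f)=-\frac12\Sigma_T(e^a-k_\star)e^aa^2<0$. Proposition 3 recovers that reversal and its persistence in a $C_b^5$ neighborhood.

### 4.2 Why the reversal survives optimal transport

When $M\gg1/\varepsilon$, the squared gap has size $\varepsilon/M$. Expanding each $R_m^2$ with an error $o(\varepsilon^2)$ would lose it. We instead differentiate $W_2^2$ along the segment joining the two numerical endpoints. Optimal displacements are gradients, so only $\Pi L_{\mathrm E}^\star$ contributes at leading order (Appendix B).

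It remains to show that the projection does not annihilate either defect. Far out in almost every direction, the posterior under $\nu$ concentrates at one point. The defects then approach those of $\mathcal N(0,\Sigma)$, which have definite signs on eigenvalues below one. Exponential test functions detect these signs (Appendix C).

## 5 Reversal under Training

Probabilities in this section refer to the training sample, and $\Phi$ is the standard normal distribution function.

### 5.1 The empirical score in fixed dimension

Draw $Y_1,\dots,Y_n$ independently from $\nu$. With $G$ standard Gaussian, the empirical denoising loss at time $t$ is
$$\frac1n\sum_{i=1}^n\mathbb E_G\big|s(e^{-t}Y_i+\Sigma_t^{1/2}G)+\Sigma_t^{-1/2}G\big|^2.$$
Its minimizer over all functions $s$ is the score of $\frac1n\sum_i\mathcal N(e^{-t}Y_i,\Sigma_t)$ (Vincent, 2011). Let $f_n$ be the corresponding field.

**Theorem 4 (Reversal probability for the empirical score).** *Fix a target in Equation 2 for which $\operatorname{supp}\nu$ has positive Lebesgue measure. There are $\kappa\in(0,\infty)$ and $M_0$ such that, as $n\to\infty$,*
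$$\sup_{\text{even }M\ge M_0}\Big|\Pr(f_n\text{ reverses at }M)-\Phi\Big(-\frac{\kappa\sqrt n}M\Big)\Big|\to0.$$
*The probability that $f_n$ reverses at every sufficiently large even budget tends to $1/2$.*

### 5.2 Linear scores in high dimension

Let $P^\star=\mathcal N(0,\Sigma)$, with spectrum in a fixed interval $[\lambda_-,\lambda_+]\subset(0,1)$. Draw $x_1,\dots,x_n$ independently from $P^\star$ and put $S=\frac1n\sum_ix_ix_i^\top$. Least squares shows that denoising score matching over linear maps gives
$$\widehat s_t(x)=-\big(I+e^{-2t}(S-I)\big)^{-1}x.$$

**Theorem 5 (A transition at $n\asymp d^3$).** *There are positive constants $c,C,C_0,C_1,M_0$ depending only on $(T,\lambda_-,\lambda_+)$, and deterministic numbers $\kappa_\Sigma,\mu_\Sigma\in[c,C]$, such that the following holds along every sequence with $d\to\infty$ and $n\ge C_0d$.*

*(a) With probability tending to one, $MD_{\mathrm E}/\sqrt d$ and $M^2D_{\mathrm H}/\sqrt d$ lie in $[c,C]$ for all even $M\ge M_0$.*

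*(b) The probability of reversal at every sufficiently large even budget is*
$$\Phi\big(\kappa_\Sigma\sqrt{d^3/n}\big)+o(1).$$

*(c) Suppose $n=o(d^3)$. With probability tending to one, reversal holds at every even $M\ge C_1n/d$, and $R_{\mathrm E}^2\le(1-cd/n)R_{\mathrm H}^2$ at the first such budget.*

*(d) Suppose $d\ll n\ll d^3$ and fix $\eta\in(0,1)$. With probability tending to one, reversal holds at every even $M\ge(1+\eta)\mu_\Sigma n/d$, and $R_{\mathrm H}<R_{\mathrm E}$ at every even $M$ with $M_0\le M\le(1-\eta)\mu_\Sigma n/d$.*

When $n/d$ is a large constant, part (c) gives a budget and a relative gain that are both independent of dimension.

The transition comes from two competing terms in the alignment. In the eigenbasis of $\Sigma$, the diagonal entries of $S-\Sigma$ contribute a centered term of size $\sqrt{d/n}$. Each off-diagonal pair contributes a quadratic term of size $1/n$, and we prove that every such term favors Euler. Their total, of size $d^2/n$, dominates when $n\ll d^3$.

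## 6 Limitations and Conclusion

The constants in Theorems 1 and 4 depend on the target and the dimension. We obtain no rate for $\omega$ and no quantitative lower bound on $\|\ell\|$. Small score-matching error is used together with the regularity bound in Equation 3. The training results concern exact empirical minimizers, and Theorem 5 requires Gaussian data. Neural-network optimization, nonuniform grids, inexact initialization, and perceptual metrics are outside our scope.

Within this setting, reversal occurs near the true score of every target considered. In the two training models, it occurs about half the time in fixed dimension and with probability tending to one when $C_0d\le n\ll d^3$.

## AI Use Statement

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## Reproducibility Statement

No claim relies on a numerical experiment. External results are stated where they are used.

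## A Numerical Defects and Flow Bias

Throughout the appendices, the exponent $p$ equals $1$ for Euler and $2$ for Heun.

### A.1 The exact field

With $t=T-u$, put $Q_u=I-\Sigma_t^{-1}$ and $N_u=e^{-t}\Sigma_t^{-1}$. Consider the posterior
$$\nu_{u,x}(\mathrm dy)\propto\exp\big(y^\top N_ux-\tfrac12e^{-t}y^\top N_uy\big)\,\nu(\mathrm dy),$$
with mean $\bar y(u,x)$ and covariance $\mathrm{Cov}_{u,x}$. Differentiation gives

$$f^\star=Q_ux+N_u\bar y,\qquad\nabla\bar y=\mathrm{Cov}_{u,x}N_u,\qquad\partial_u\bar y=\mathrm{Cov}_{u,x}N_u'x+O(1).\tag{7}$$

Higher derivatives are polynomials in $x$ and posterior moments, with smooth coefficients in $u$. These moments are bounded because $\nu$ has compact support. Hence $f^\star$ satisfies Equation 3, with $K$ depending on $\nu$ only through a bound on its support radius. Equation 7 also shows that the acceleration $a^\star=\partial_uf^\star+(\nabla f^\star)f^\star$ grows at most linearly in $x$.

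### A.2 Uniform defect expansions

The following classical argument appears in one dimension in Anonymous (2026).

**Lemma 6.** *Uniformly over $f\in\mathcal K$,*
$$|L_m(f)|\le C(1+|Z|)^C,\qquad\big|X_m^M-X^f-M^{-p}L_m(f)\big|\le CM^{-p-1}(1+|Z|)^C.$$
*If $f_n,f\in\mathcal K$ and $\|f_n-f\|_{\mathrm{sm}}\to0$, then $f_n\to f$ locally in $C^2$, and $X^{f_n}\to X^f$ and $L_m(f_n)\to L_m(f)$ in $L_2$.*

*Proof.* Write $O_Z(h^j)$ for a quantity bounded by $Ch^j(1+|Z|)^C$. Since $|f|\le K(1+|x|)$, all trajectories, iterates, and predictors are bounded by $C(1+|Z|)$. The first four derivatives of $X_u$ are $O_Z(1)$.

One step of size $h$ from $X_u$, minus $X_{u+h}$, equals $h^{p+1}d_m(u)+O_Z(h^{p+2})$, where
$$d_{\mathrm E}=-\tfrac12X'',\qquad d_{\mathrm H}=\tfrac1{12}X'''-\tfrac14(\nabla f)X''.$$
For Heun, the first term is the trapezoidal error and the second comes from the predictor error $-h^2X''/2$.

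Both step maps are $e^{Kh}$-Lipschitz, so the grid errors satisfy $\delta_j=O_Z(h^p)$. On the segment between the exact and numerical states, the step Jacobian is $I+h\nabla f(u_j,X_{u_j})+O_Z(h^2)$. Therefore
$$\delta_{j+1}=(I+h\nabla f)\delta_j+h^{p+1}d_m(u_j)+O_Z(h^{p+2}).$$
Let $U'=(\nabla f)U+d_m$ with $U(0)=0$. Then $h^pU(u_j)$ satisfies the same recursion. Subtracting and summing shows that the final error is
$$h^p\int_0^TJ_ud_m(u)\,\mathrm du+O_Z(h^{p+1}).$$
Insert $h=T/M$ for Euler and $h=2T/M$ for Heun. Integration by parts with $J_u'=-J_u\nabla f$ gives Equation 4.

By Arzelà–Ascoli, $\mathcal K$ is precompact for local $C^2$ convergence. Since $p_t>0$, convergence in $\|\cdot\|_{\mathrm{sm}}$ identifies every limit point of $(f_n)$ as $f$. Gronwall's inequality then gives convergence of $X_u$, $J_u$, and $X''_u$ for each $Z$, uniformly in $u$. All moments of $Z$ are finite, so dominated convergence completes the proof. □

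### A.3 Linearizing the bias

**Lemma 7.** *Uniformly over $f\in\mathcal K$, we have $\|X^f-X^\star\|\le C\varepsilon$ and, as $\varepsilon\to0$,*
$$\langle X^f-X^\star,\ell\rangle=-\Lambda(g)+o(\varepsilon).$$
*For fixed smooth compactly supported $g_0$, we have $\|X^{f^\star+\tau g_0}-X^\star-\tau\mathcal Bg_0\|=o(\tau)$.*

*Proof.* The difference $\delta_u=X^f_u-X^\star_u$ solves
$$\delta_u'=\Big(\int_0^1\nabla f(u,X_u^\star+s\delta_u)\,\mathrm ds\Big)\delta_u+g(u,X_u^\star).$$
Thus $\delta_T=\int_0^T\bar J_u\,g(u,X_u^\star)\,\mathrm du$, where the propagator satisfies $\|\bar J_u\|_{\mathrm{op}}\le e^{KT}$. This proves the first bound.

Along any sequence with $\varepsilon\to0$, Lemma 6 and Gronwall's inequality give $\bar J_u\to J_u^\star$ pointwise. By Cauchy–Schwarz and dominated convergence,
$$|\langle\delta_T-\mathcal Bg,\ell\rangle|\le\varepsilon\Big(\int_0^T\mathbb E\big[\|\bar J_u-J_u^\star\|_{\mathrm{op}}^2|\ell|^2\big]\mathrm du\Big)^{1/2}=o(\varepsilon).$$
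For small $\tau$, the field $f^\star+\tau g_0$ satisfies Equation 3 with $K+1$. Dominated convergence applied to $\delta_T/\tau$ proves the last claim. □

## B Increments of the Wasserstein Distance

Let $\mu$ be an absolutely continuous law with finite second moment, let $X\sim\mu$, and let $\Pi$ be the gradient projection in $L_2(\mu;\mathbb R^d)$. We use two standard facts. The optimal plan from $\mu$ to any law with finite second moment is unique and is induced by a map $\mathcal T$ (Brenier, 1991). The displacement $\mathcal T-\mathrm{id}$ lies in the range of $\Pi$ (Ambrosio et al., 2008, Section 8.5).

For $a\in L_2(\mu;\mathbb R^d)$, write $\mu_a$ for the law of $X+a(X)$, and put $\mathcal F(a)=W_2^2(\mu_a,\mu)$.

**Lemma 8.** *Suppose $a_n\to0$ and $L_n\to L$ in $L_2(\mu;\mathbb R^d)$, and $0<h_n\to0$. Then*

$$\frac{\mathcal F(a_n+h_nL_n)-\mathcal F(a_n)}{h_n}=2\langle a_n,\Pi L\rangle+h_n\|\Pi L\|^2+o(\|a_n\|+h_n),\tag{8}$$

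$$\liminf_n h_n^{-1}W_2(\mu_{a_n+h_nL_n},\mu_{a_n})\ge\|\Pi L\|.\tag{9}$$

*Proof.* By the gluing lemma, choose $Y_a\sim\mu$ so that $(X+a(X),Y_a)$ is an optimal coupling. Put $G_a=X+a(X)-Y_a$. Then $\|G_a\|\le\|a\|$ and $\|X-Y_a\|\le2\|a\|$. We first show that, for fixed $L$,

$$\mathbb E[G_a\cdot L(X)]=\langle a,\Pi L\rangle+o(\|a\|)\qquad\text{as }\|a\|\to0.\tag{10}$$

The difference $\mathbb E[G_a\cdot L(X)]-\langle a,\Pi L\rangle$ is linear in $L$ and bounded by $2\|a\|\|L\|$. By density, two cases suffice.

If $L=\nabla\phi$ with $\phi\in C_c^\infty$, the difference is $\mathbb E[(X-Y_a)\cdot\nabla\phi(X)]$. It is $O(\|a\|^2)$ by Taylor's formula, since $\mathbb E\phi(Y_a)=\mathbb E\phi(X)$.

Now suppose $\Pi L=0$. We have $G_a=(\mathcal T-\mathrm{id})(Y_a)$ for the optimal map from $\mu$ to $\mu_a$, so $\mathbb E[G_a\cdot L(Y_a)]=0$. For any bounded Lipschitz $\widetilde L$,
$$\|L(X)-L(Y_a)\|\le2\|L-\widetilde L\|+2\operatorname{Lip}(\widetilde L)\|a\|.$$
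Hence the left side tends to zero with $\|a\|$, and Equation 10 follows.

For arbitrary $a$ and $b$, the function $s\mapsto\mathcal F(a+sb)$ is locally Lipschitz. Keeping $Y_{a+sb}$ fixed gives $\mathcal F(a+(s+t)b)\le\|G_{a+sb}+tb(X)\|^2$ for all real $t$, with equality at $t=0$. Thus, wherever the derivative exists,

$$\frac{\mathrm d}{\mathrm ds}\mathcal F(a+sb)=2\,\mathbb E[G_{a+sb}\cdot b(X)].\tag{11}$$

Take $a=a_n$ and $b=L_n$. By Equation 10 and $L_n\to L$, the derivative is
$$2\langle a_n+sL,\Pi L\rangle+o(\|a_n\|+h_n),$$
uniformly in $s\in[0,h_n]$. Integration proves Equation 8.

Let $w_n=O(h_n)$ be the distance in Equation 9, and fix $\phi\in C_c^\infty$. Expand $\int\phi\,\mathrm d(\mu_{a_n+h_nL_n}-\mu_{a_n})$ once along the coupling through $X$ and once along an optimal coupling. This gives
$$h_n\langle\nabla\phi,L\rangle+o(h_n)\le\|\nabla\phi\|_{L_2(\mu_{a_n})}\,w_n+O(h_n^2).$$
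The norm on the right tends to $\|\nabla\phi\|$. Divide by $h_n$ and take the supremum over $\phi$ with $\|\nabla\phi\|\le1$. □

## C Both Leading Defects Are Visible

**Lemma 9.** *For every target in Equation 2, $\Pi L_{\mathrm E}^\star\ne0$ and $\Pi L_{\mathrm H}^\star\ne0$.*

*Proof.* Let $X_u(x)$ be the exact trajectory ending at $x$, and regard $L_m^\star$ as a function of $x$. The matrix $\Psi_u=\Sigma_{T-u}^{1/2}\Sigma^{-1/2}$ solves $\Psi'=Q\Psi$ with $\Psi_T=I$. Since $\bar y$ is bounded and $a^\star$ grows at most linearly,

$$|X_u(x)-\Psi_ux|\le C,\qquad|L_m^\star(x)|\le C(1+|x|).\tag{12}$$

**Regular directions.** Call $\xi\in\mathbb R^d$ regular if $y\mapsto\xi\cdot y$ has a unique maximizer on $\operatorname{supp}\nu$. Every maximizer is a subgradient of the convex support function, which is differentiable almost everywhere. So almost every $\xi$ is regular. Each $N_u\Psi_u$ is invertible. By Fubini, for almost every $\theta$, the vector $\xi_u=N_u\Psi_u\theta$ is regular for almost every $u$ and for $u=0,T$. Fix such a $\theta$.

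**Limits of the defects.** Let $x_r=r\theta+O(1)$ with $r\to\infty$. By Equation 12, the exponent defining $\nu_{u,X_u(x_r)}$ is $r\xi_u\cdot y+O(1)$, uniformly on the support.

Suppose $\xi_u$ is regular. Outside any neighborhood of the maximizer, $\xi_u\cdot y$ falls short of its maximum by some $\delta>0$. A smaller neighborhood has positive $\nu$-mass and a shortfall of at most $\delta/2$. The posterior therefore concentrates at the maximizer, and its covariance tends to zero. Equation 7 gives
$$\nabla f^\star(u,X_u(x_r))\to Q_u,\qquad X_u''(x_r)/r\to(Q_u'+Q_u^2)\Psi_u\theta.$$

Both sequences are bounded uniformly in $u$. The first thus converges in $L_1([0,T])$, and Gronwall's inequality gives $J_u^\star\to\Psi_u^{-1}$ uniformly. All limiting matrices commute, and $Q'=2Q(I-Q)$. Equation 4 now yields $L_m^\star(x_r)/r\to\Gamma_m\theta$, where

$$\begin{aligned}
\Gamma_{\mathrm E}&=-\frac T2\int_0^T(Q'+Q^2)\,\mathrm du=-\frac T2\int_0^TQ(2I-Q)\,\mathrm du,\\
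\Gamma_{\mathrm H}&=\frac{T^2}3\int_0^T(Q''-2Q^3)\,\mathrm du=\frac{2T^2}3\int_0^TQ(2I-6Q+3Q^2)\,\mathrm du.
\end{aligned}\tag{13}$$

The bounded offset $x_r-r\theta$ was arbitrary, so the convergence is uniform over bounded sets of offsets.

**Exponential tests.** Suppose $\Pi L_m^\star=0$. By a cutoff and the Gaussian tails of $P^\star$, the field $\nabla e^{\xi\cdot x}$ lies in the range of $\Pi$. Hence
$$\mathbb E\big[e^{\xi\cdot X^\star}\,\xi\cdot L_m^\star(X^\star)\big]=0\qquad\text{for all }\xi.$$
Take $\xi=r\Sigma^{-1}\theta$. Under the exponentially tilted law, $X^\star$ is distributed as $r\theta+Y_r+\Sigma^{1/2}G$, with $Y_r\in\operatorname{supp}\nu$ and $G$ standard Gaussian. Equation 12 permits dominated convergence, so
$$0=\theta^\top\Sigma^{-1}\,\mathbb E\big[L_m^\star(r\theta+Y_r+\Sigma^{1/2}G)\big]/r\longrightarrow\theta^\top\Sigma^{-1}\Gamma_m\theta.$$
This quadratic form vanishes for almost every $\theta$, and therefore for all $\theta$.

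On an eigenvector of $\Sigma$ with eigenvalue below one, $Q_u$ is negative for every $u$. By Equation 13, $\Gamma_{\mathrm E}$ is positive there and $\Gamma_{\mathrm H}$ is negative. This is a contradiction for both methods. □

## D Proofs of the Ranking Results

### D.1 Proof of Theorem 1

Lemma 9 gives $\ell\ne0$. For the uniform statements, it suffices to consider arbitrary sequences $f_n\in\mathcal K$ and even $M_n$ with $\varepsilon_n+1/M_n\to0$. We apply Lemma 8 with $\mu=P^\star$.

**Part (a).** Lemma 6 gives the upper bounds. For the lower bounds, take
$$a_n=X^{f_n}-X^\star,\qquad h_n=M_n^{-p},\qquad L_n=(X_m^{M_n}-X^{f_n})/h_n.$$
Then $a_n\to0$ and $L_n\to L_m^\star$ by Lemma 6. Equation 9 and Lemma 9 give $\liminf M_n^pD_m\ge\|\Pi L_m^\star\|>0$. Enlarging $M_0$ ensures $D_{\mathrm H}<D_{\mathrm E}$. For fixed $f$, Equation 8 with $\mu=P_f$ and $a_n=0$ shows that $M^pD_m$ converges.

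**Part (b).** Take
$$a_n=X_{\mathrm H}^{M_n}-X^\star,\qquad h_n=1/M_n,\qquad L_n=M_n(X_{\mathrm E}^{M_n}-X_{\mathrm H}^{M_n}).$$
Then $\mathcal F(a_n)=R_{\mathrm H}^2$ and $\mathcal F(a_n+h_nL_n)=R_{\mathrm E}^2$. Lemmas 6 and 7 give
$$L_n\to L_{\mathrm E}^\star,\qquad\|a_n\|\le C(\varepsilon_n+h_n^2),\qquad\langle a_n,\ell\rangle=-\Lambda(g_n)+o(\varepsilon_n+h_n).$$
Equation 8 proves Equation 1 along the sequence. Define $\omega(s)$ as the supremum of the absolute remainder divided by $\varepsilon+1/M$, over all pairs $(f,M)$ with $\varepsilon+1/M\le s$. Since the sequence was arbitrary, $\omega(0+)=0$.

**Part (c).** Write $f^\star=\nabla\psi$. Then $a^\star=\nabla(\partial_u\psi+\frac12|\nabla\psi|^2)$ is also a gradient. Choose its potential $\Theta$ with $\Theta(u,0)=0$, so that $\Theta$ grows at most quadratically. Let $\chi\in C_c^\infty$ equal one near the origin, and set
$$g_0=\tfrac T2\nabla\big(\chi(x/r)\,\Theta(u,x)\big).$$
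As $r\to\infty$, dominated convergence gives $\mathcal Bg_0\to-L_{\mathrm E}^\star$ in $L_2$. Put $\delta=\min\{\gamma/2,1/8\}\,\|\ell\|$ and fix $r$ with $\|\mathcal Bg_0+L_{\mathrm E}^\star\|\le\delta$. Then $\Lambda(g_0)\ge\frac78\|\ell\|^2$.

Apply (a) and (b), with $K+1$ in place of $K$, to $f^\star+\tau g_0$. For small $\tau$ and every even $M\ge1/\tau$, we get $D_{\mathrm H}<D_{\mathrm E}$ and
$$M(R_{\mathrm H}^2-R_{\mathrm E}^2)\ge\tau\|\ell\|^2/2.$$
At the first such budget, $\tau M\to1$ as $\tau\to0$. Hence $R_{\mathrm H}\ge\tau(\|\ell\|/\sqrt2-o(1))$. Lemmas 6 and 7 give $R_{\mathrm E}\le\|X_{\mathrm E}^M-X^\star\|\le\tau(\delta+o(1))$. So $R_{\mathrm E}\le\gamma R_{\mathrm H}$ for small $\tau$. □

### D.2 Proof of Corollary 2

In each of the three cases, $2\Lambda(g)-\|\ell\|^2/M$ has the asserted sign. Its absolute value is at least
$$\frac\eta3\Big(2|\Lambda(g)|+\frac{\|\ell\|^2}M\Big)\ge\frac\eta3\min\{2\theta,\|\ell\|^2\}\Big(\varepsilon+\frac1M\Big).$$
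This exceeds the remainder in Equation 6 once $\varepsilon_1+1/M_1$ is small enough. □

### D.3 Proof of Proposition 3

Use $a_n,h_n,L_n$ from part (b) above. Now $X^\star+a_n\to X^f$ and $L_n\to L_{\mathrm E}(f)$. Choose any $s_n\in[0,h_n]$, and let $Y_n=Y_{a_n+s_nL_n}$ as in Appendix B.

The pairs $(X^f,Y_n)$ have fixed marginals, and their transport costs tend to $W_2^2(P_f,P^\star)$. By tightness and uniqueness of the optimal plan, they converge in law to $(X^f,\mathcal T_f(X^f))$. Therefore
$$\mathbb E[Y_n\cdot L(X^f)]\to\mathbb E[\mathcal T_f(X^f)\cdot L(X^f)]$$
for bounded continuous $L$, and by density for every $L\in L_2(P_f;\mathbb R^d)$. The derivative in Equation 11 thus tends to $2\alpha(f)$ uniformly on $[0,h_n]$. Integration proves the stated limit.

If $\alpha(f)<0$, then $P_f\ne P^\star$. Dividing by $R_{\mathrm H}+R_{\mathrm E}$ gives
$$M_n(R_{\mathrm H}-R_{\mathrm E})\to-\alpha(f)/W_2(P_f,P^\star)>0.$$
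Also $D_{\mathrm E}\ge R_{\mathrm H}-R_{\mathrm E}-D_{\mathrm H}$ and $D_{\mathrm H}=O(M_n^{-2})$. Reversal therefore holds eventually along every such sequence. This is equivalent to the existence of a neighborhood with a common threshold. □

## E Proof of Theorem 4

### E.1 Linearizing the empirical score

By Appendix A.1, all $f_n$ lie in one deterministic class $\mathcal K$. Let $\pi_t^y$ be the density of $\mathcal N(e^{-t}y,\Sigma_t)$, and put
$$\varrho_y(u,x)=\frac{\pi^y_{T-u}(x)}{p_{T-u}(x)},\qquad U_n=\frac1n\sum_{i=1}^n\varrho_{Y_i}.$$
Then $\mathbb EU_n=1$, $\mathbb E\nabla U_n=0$, and
$$g_n=\nabla\log U_n=\nabla U_n+\frac{1-U_n}{U_n}\nabla U_n.$$

For $y\in\operatorname{supp}\nu$, the quantities $\varrho_y$, $1/\varrho_y$, and $|\nabla\varrho_y|$ are at most $e^{C(1+|x|)}$. The same bound holds for $1/U_n$. After enlarging $C$, the fourth moments of $U_n-1$ and $|\nabla U_n|$ are at most $n^{-2}e^{C(1+|x|)}$. Integration against the Gaussian tails of $p_t$ gives
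$$\mathbb E\|\nabla U_n\|_{\mathrm{sm}}^2=O(n^{-1}),\qquad\mathbb E\|g_n-\nabla U_n\|_{\mathrm{sm}}^2=O(n^{-2}).$$

The function $\mathcal I(y)=\Lambda(\nabla\varrho_y)$ is bounded on the support and centered under $\nu$. The central limit theorem yields

$$\varepsilon_n=O_P(n^{-1/2}),\qquad\sqrt n\,\Lambda(g_n)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\int\mathcal I^2\,\mathrm d\nu.\tag{14}$$

### E.2 The variance is positive

Let $F_u$ be the exact flow from time $u$ to $T$. Define
$$\mathsf P\phi(x)=\mathbb E\,\phi\big(F_0(e^{-T}x+\sqrt{1-e^{-2T}}\,G)\big).$$
This Markov operator adds forward noise and then follows the exact reverse flow. It preserves $P^\star$ and has a strictly positive transition density.

For $\phi\in C_c^\infty$, the function $\phi_u=\phi\circ F_u$ satisfies $\partial_u\phi_u+f^\star\cdot\nabla\phi_u=0$. By the Fokker–Planck equation, $\pi^y_{T-u}$ satisfies the continuity equation with velocity $f^\star+\nabla\log\varrho_y$. Consequently
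$$\frac{\mathrm d}{\mathrm du}\int\phi_u\,\pi^y_{T-u}=\int\nabla\phi_u\cdot\nabla\varrho_y\;p_{T-u}.$$
Since $\nabla\phi_u(X_u^\star)=(J_u^\star)^\top\nabla\phi(X^\star)$, integration in $u$ gives

$$\langle\mathcal B\nabla\varrho_y,\nabla\phi\rangle=\int(\phi-\mathsf P\phi)\,\pi_0^y.\tag{15}$$

A Gaussian convolution of a compactly supported law satisfies a Poincaré inequality $\operatorname{Var}(\phi)\le C\|\nabla\phi\|^2$ (Bardet et al., 2018, Theorem 1.2, after a linear change of variables). Choose $\phi_j\in C_c^\infty$ with $\nabla\phi_j\to\ell$. After centering, $\phi_j$ converges in $L_2(P^\star)$ to a function $\varphi$ with weak gradient $\ell$. For every $y\in\mathbb R^d$ we have $\pi_0^y/p_0\in L_2(P^\star)$, so Equation 15 passes to the limit:
$$\mathcal I(y)=-\int(\varphi-\mathsf P\varphi)\,\pi_0^y.$$

Up to a nonvanishing factor, the right side is the Laplace transform of $(\varphi-\mathsf P\varphi)(x)\,e^{-x^\top\Sigma^{-1}x/2}$ at $\Sigma^{-1}y$. This transform converges absolutely for all real $y$, so it is entire.

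Suppose $\sigma=0$. By continuity, the transform vanishes on $\operatorname{supp}\nu$. That set has positive Lebesgue measure, so the transform vanishes identically. Fourier uniqueness gives $\varphi=\mathsf P\varphi$. For one stationary step $(X,X')$ of the Markov chain,
$$\mathbb E(\varphi(X)-\varphi(X'))^2=2\int\varphi\,(\varphi-\mathsf P\varphi)\,\mathrm dP^\star=0.$$
The joint density of $(X,X')$ is positive, so $\varphi$ is constant and $\ell=0$. This contradicts Lemma 9. Hence $\sigma>0$.

### E.3 The probability law

Set $\kappa=\|\ell\|^2/(2\sigma)$, and enlarge $M_0$ so that $\omega(2/M_0)<\|\ell\|^2/2$. To prove uniformity, it suffices to treat sequences of even $M_n\ge M_0$ with $\sqrt n/M_n\to\tau\in[0,\infty]$. By Theorem 1(a), $D_{\mathrm H}<D_{\mathrm E}$ with probability tending to one.

If $\tau<\infty$, Equations 6 and 14 give
$$\sqrt n\,M_n(R_{\mathrm H}^2-R_{\mathrm E}^2)\Rightarrow\mathcal N(-\tau\|\ell\|^2,4\sigma^2).$$
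The reversal probability therefore tends to $\Phi(-\kappa\tau)$. If $\tau=\infty$, then $M_n\varepsilon_n=o_P(1)$ and
$$M_n^2(R_{\mathrm H}^2-R_{\mathrm E}^2)\le-\|\ell\|^2/2+o_P(1).$$
The reversal probability then tends to zero, as required.

Finally, fix the sample and let $M\to\infty$ in Equation 6. Every limit point of $M(R_{\mathrm H}^2-R_{\mathrm E}^2)$ is within $\varepsilon_n\,\omega(\varepsilon_n+1/n)=o_P(n^{-1/2})$ of $2\Lambda(g_n)$. Equation 14 and $\sigma>0$ give the limiting probability $1/2$. □

## F Proof of Theorem 5

Constants in this appendix depend only on $(T,\lambda_-,\lambda_+)$. Rotate coordinates so that $\Sigma=\operatorname{diag}(\lambda_i)$. Put $\Delta=S-\Sigma$ and $\rho=\|\Delta\|_{\mathrm{op}}$.

The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). We may therefore work on the event $\rho\le C\sqrt{d/n}$. For large $C_0$, the spectrum of $S$ then lies in a fixed compact subinterval of $(0,1)$.

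### F.1 Scalar multipliers and numerical orders

Define
$$v(x)=1+e^{-2T}(x-1),\qquad k(x)=\sqrt{x/v(x)},\qquad V=v(\Sigma).$$
Then $Z\sim\mathcal N(0,V)$ and $X^f=k(S)Z$. Applying Lemma 6 in each eigendirection of $S$ gives

$$X_m^M=A_mZ,\qquad A_m=k(S)+M^{-p}r_m(S)+O_{\mathrm{op}}(M^{-p-1}).\tag{16}$$

Here $A_m$ is a function of $S$, and $r_m=k\Gamma_m$, with $\Gamma_m$ the scalar version of Equation 13. In particular, $r_{\mathrm E}>0>r_{\mathrm H}$ on $(0,1)$.

The coupling through $Z$ gives $D_m\le C\sqrt d\,M^{-p}$. For large $M$, the matrix $A_m^2-k(S)^2$ is definite, with eigenvalues of magnitude at least $cM^{-p}$. The distance $W_2$ dominates the difference of root second moments, so
$$D_m\ge\frac{|\operatorname{tr}V(A_m^2-k(S)^2)|}{C\sqrt d}\ge c\sqrt d\,M^{-p}.$$
This proves (a). Enlarge $M_0$ so that $D_{\mathrm H}<D_{\mathrm E}$.

Write $r=r_{\mathrm E}$. Evaluating the integral in Equation 13 gives
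$$\frac4Tr=k\Big(\log\frac vx+\frac1x-\frac1v\Big)=-2k\log k+\frac1k-k+\frac{(1-k^2)^2}{(e^{2T}-1)k}.$$
The last term decreases in $k\in(0,1)$. The other terms have derivative $-2\log k-3-k^{-2}<0$. Thus, on $(0,1)$,

$$k'>0,\qquad k^2\text{ is concave},\qquad r\text{ is positive and decreasing}.\tag{17}$$

Below, $v_i,k_i,r_i$ denote values at $\lambda_i$.

### F.2 An expansion uniform in dimension

For symmetric $A$, the Gaussian formula for $W_2$ reads
$$\mathcal G(A):=W_2^2\big(\mathcal N(0,AVA),P^\star\big)=\operatorname{tr}(AVA)+\operatorname{tr}\Sigma-2\operatorname{tr}(\Sigma^{1/2}AVA\Sigma^{1/2})^{1/2}.$$
At $A=k(\Sigma)$, the matrix under the root is $\Sigma^2$.

Represent the square root by a resolvent integral on a fixed contour around $[\lambda_-^2,\lambda_+^2]$ in the right half-plane. A Neumann series shows that $\mathcal G$ extends holomorphically to a complex operator-norm ball of fixed radius about $k(\Sigma)$, where $|\mathcal G|\le Cd$. In the same way, $k(S)$ and $r(S)$ are holomorphic and bounded in operator norm on a fixed ball about $\Sigma$. On smaller balls, Cauchy's estimates bound the first three derivatives of $\mathcal G$ by $Cd$, and those of the two matrix functions by $C$. We take $C_0$ and $M_0$ large enough to remain in these balls.

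Define
$$\mathcal A(\Delta)=\tfrac12D\mathcal G(k(S))[r(S)],\qquad a_\Sigma=\frac1d\sum_iv_ir_i^2.$$
The function $\mathcal A$ is also holomorphic and $O(d)$ on a fixed ball. Since $k(\Sigma)$ minimizes $\mathcal G$, the derivative $D\mathcal G(k(S))$ is $O(d\rho)$ in symmetric directions. For positive diagonal $A$, we have $\mathcal G(A)=\sum_iv_i(A_{ii}-k_i)^2$. Taylor's formula and Equation 16 now give

$$M(R_{\mathrm H}^2-R_{\mathrm E}^2)=-2\mathcal A(\Delta)-\frac dM\big(a_\Sigma+O(\rho+M^{-1})\big).\tag{18}$$

The function $\mathcal A$ is invariant under conjugation by diagonal sign matrices. Its linear and quadratic terms can therefore involve only $\Delta_{ii}$, $\Delta_{ii}\Delta_{jj}$, and $\Delta_{ij}^2$. For diagonal $\Delta$,
$$\mathcal A(\Delta)=\sum_iv_i\big(k(\lambda_i+\Delta_{ii})-k_i\big)\,r(\lambda_i+\Delta_{ii}),$$
which excludes $\Delta_{ii}\Delta_{jj}$ for $i\ne j$. Hence

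$$\mathcal A(\Delta)=\sum_iw_i\Delta_{ii}+\sum_ic_i\Delta_{ii}^2-\sum_{i<j}b_{ij}\Delta_{ij}^2+O(d\rho^3),\tag{19}$$

where $w_i=v_ik'(\lambda_i)r_i\in[c,C]$ and $|c_i|\le C$.

### F.3 Every off-diagonal pair favors Euler

**Lemma 10.** *For all $i<j$, $c\le b_{ij}\le C$.*

*Proof.* Relabel the pair as $(1,2)$. Take $\Delta_{12}=\Delta_{21}=t$ and all other entries zero. Only this $2\times2$ block contributes to $\mathcal A$, so Cauchy's estimate in dimension two gives the upper bound.

Let $A$ be a positive definite $2\times2$ matrix with diagonal entries $a_1,a_2$ and off-diagonal entry $z$. The singular values of a $2\times2$ matrix $F$ sum to $(\|F\|_F^2+2|\det F|)^{1/2}$. For $F=\Sigma^{1/2}AV^{1/2}$, the identity $\lambda_i=k_i^2v_i$ turns this sum into $(P^2+\chi z^2)^{1/2}$, where
$$P=k_1v_1a_1+k_2v_2a_2,\qquad\chi=v_1v_2(k_1-k_2)^2.$$
Therefore

$$\mathcal G(A)=\sum_{i=1}^2v_i(a_i-k_i)^2+z^2\Big(v_1+v_2-\frac\chi P\Big)+O(z^4),\tag{20}$$

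and the remainder is $z^4$ times an analytic function.

At $A=k(S)$, the entries satisfy $z=\dot k\,t+O(t^3)$ and $a_i=k_i+\tau_it^2+O(t^4)$ for some $\tau_i$. Here
$$\dot k=\frac{k_1-k_2}{\lambda_1-\lambda_2},\qquad\dot r=\frac{r_1-r_2}{\lambda_1-\lambda_2},$$
interpreted as derivatives if $\lambda_1=\lambda_2$. Likewise $r(S)$ has off-diagonal entry $\dot r\,t+O(t^3)$ and diagonal entries $r_i+O(t^2)$. Equation 17 gives $\dot k\ge c$ and $\dot r\le0$.

Differentiate Equation 20 in the direction $r(S)$ and collect the coefficient of $t^2$. With $P_0=\lambda_1+\lambda_2$,

$$-b_{12}=\dot k\,\dot r\Big(v_1+v_2-\frac\chi{P_0}\Big)+\sum_{i=1}^2v_ir_i\Big(\tau_i+\frac{\dot k^2\chi k_i}{2P_0^2}\Big).\tag{21}$$

The first bracket equals $(k_1v_1+k_2v_2)^2/P_0$, so the first term is nonpositive.

The spectral measure of $S$ at the $i$th coordinate vector has mean $\lambda_i$. Concavity of $k^2$ and Jensen's inequality give
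$$a_i^2+z^2=(k(S)^2)_{ii}\le k_i^2.$$
Thus $\tau_i\le-\dot k^2/(2k_i)$.

We may assume $\lambda_1\ge\lambda_2$. Both $k$ and $v$ are increasing, so $k_i^2\chi\le k_1^4v_1^2=\lambda_1^2$ for $i=1,2$. Substitution in Equation 21 yields
$$b_{12}\ge\frac{\dot k^2}2\Big(1-\frac{\lambda_1^2}{(\lambda_1+\lambda_2)^2}\Big)\sum_{i=1}^2\frac{v_ir_i}{k_i}\ge c.\qquad\square$$

### F.4 The transition

Define
$$\sigma_\Sigma^2=\frac2d\sum_iw_i^2\lambda_i^2,\qquad b_\Sigma=\frac1{d^2}\sum_{i<j}b_{ij}\lambda_i\lambda_j,\qquad\kappa_\Sigma=\frac{b_\Sigma}{\sigma_\Sigma},\qquad\mu_\Sigma=\frac{a_\Sigma}{2b_\Sigma}.$$
For $d\ge2$, all four are bounded above and below by positive constants.

The linear term in Equation 19 is a sum of $nd$ independent centered $\chi^2_1$ variables with comparable weights. Its variance is $\sigma_\Sigma^2d/n$, and Lyapunov's central limit theorem applies. The diagonal quadratic term is $O_P(d/n)$.

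For $i\ne j$, we have $\mathbb E\Delta_{ij}^2=\lambda_i\lambda_j/n$ and $\mathbb E\Delta_{ij}^4\le C/n^2$. Entries with disjoint index pairs are independent, and only $O(d^3)$ pairs of entries share an index. The off-diagonal sum thus has mean $b_\Sigma d^2/n$ and variance $O(d^3/n^2)$. Combining these estimates,

$$-\mathcal A=\sigma_\Sigma\sqrt{\frac dn}\;\xi+\frac{d^2}n\Big(b_\Sigma+O\big(\sqrt{d/n}\big)+o_P(1)\Big),\qquad\xi\Rightarrow\mathcal N(0,1).\tag{22}$$

Choose $C_0$ so that the $O(\sqrt{d/n})$ term has magnitude at most $b_\Sigma/2$.

**Part (c).** If $n=o(d^3)$, the first term in Equation 22 is $o_P(d^2/n)$. Hence $-\mathcal A\ge b_\Sigma d^2/(4n)$ with probability tending to one. For large $C_1$, Equation 18 gives
$$R_{\mathrm H}^2-R_{\mathrm E}^2\ge\frac{cd^2}{nM}\qquad\text{for all even }M\ge C_1n/d.$$
At the first such budget the gap is at least $cd^3/n^2$. The coupling through $Z$ gives $R_{\mathrm H}^2\le Cd(\rho+M^{-2})^2\le Cd^2/n$, which proves the relative gain.

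**Part (b).** Let $M\to\infty$ in Equation 18. Eventual reversal holds if $\mathcal A<0$ and fails if $\mathcal A>0$. Pass to a subsequence on which $n/d^3$ converges in $[0,\infty]$. If the limit is zero, both the probability and the claimed expression tend to one, by part (c). Otherwise Equation 22 gives
$$\frac{-\mathcal A}{\sigma_\Sigma\sqrt{d/n}}=\xi+\kappa_\Sigma\sqrt{d^3/n}+o_P(1),$$
and the claim follows.

**Part (d).** If $d\ll n\ll d^3$, Equations 18 and 22 give, with errors uniform in $M$,
$$\frac{M^2(R_{\mathrm H}^2-R_{\mathrm E}^2)}{a_\Sigma d}=\frac{M}{\mu_\Sigma n/d}\,(1+o_P(1))-1+o_P(1)+O(M^{-1}).$$
For $M\ge\sqrt{n/d}$ the last term is $o(1)$, and both asserted signs follow. For $M_0\le M<\sqrt{n/d}$ the first term is $o_P(1)$, and the last has magnitude below $1/2$ once $M_0$ is large. The gap is then negative with probability tending to one. □
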